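\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\B{\mathbb{B}}
\def\fM{\mathfrak{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Window Design for Spectrogram Level Sets: Sharp Exponents for Threshold Detection and Stable Identification of Hermite Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh, Lin and Sun detect a Hermite function $\lambda h_k$ of unknown order $k\le n$ in white noise by testing whether a level set of the Gabor spectrogram is empty, and they estimate $k$ from the position of the highest level set. Up to logarithms, their guarantees require $|\lambda|\gtrsim n^{1/4}$ and $|\lambda|\gtrsim n^{5/4}$ respectively. We determine how far these exponents can be lowered when the window is free. A central tool is the inequality $\sum_k\|V_\phi h_k\|_\infty^6\le C\|\phi\|_2^6$ for the short-time Fourier transform (STFT), in which $6$ cannot be lowered. For the emptiness test, with windows and observation regions of polynomial size, the best exponent is $1/6$, and a narrow Gaussian attains it. The detection threshold has exact order $n^{1/6}\sqrt{\log n}$ in complex noise, and also in real noise among windows of duration at most $n^{2/5}$. For estimators that tolerate a uniformly bounded error in the modulus of the STFT, as theirs does, the best exponent is $1/4$. It is attained, up to a logarithmic factor, from one level set for a window made of $O(\log n)$ Gaussians. With the Gabor window such estimators cannot go below $3/4$.
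\end{abstract}

\noindent{\bf Keywords:} spectrogram, level sets, window design, Hermite functions, maximal inequality, detection threshold

\section{Introduction}

The short-time Fourier transform (STFT) of a signal $f$ with window $\phi$ is
\[
V_\phi f(u,v)=\int_\R f(t)\overline{\phi(t-u)}e^{-2\pi itv}\,\mathrm dt ,
\]
and its squared modulus is the spectrogram. The window $g(t)=2^{1/4}e^{-\pi t^2}$ gives the Gabor spectrogram. This choice links white noise to a Gaussian analytic function, and much recent work builds on that link. The zeros of the spectrogram were studied in \cite{Fla,BFC}, its local maxima in \cite{Abreu}, and topological test statistics in \cite{MTMBG}. Zeros for Hermite windows are treated in \cite{BMPN}.

Ghosh, Lin and Sun \cite{GLS} obtained statistical guarantees from the \emph{level sets} of the Gabor spectrogram. Their observation is $y=\lambda h_k+\xi$, where $\xi$ is white noise and $h_k$ is a Hermite function of unknown order $1\le k\le n$ (they write $k_0$ for $n$). Their test reports a signal when a suitable level set in the square $[-L,L]^2$ is non-empty. Its performance is governed by the case $\phi=g$ of the quantity
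\begin{equation}\label{eq:M}
\fM_\phi(n)=\min_{1\le k\le n}\|V_\phi h_k\|_\infty .
\end{equation}
Since $\fM_g(n)\asymp n^{-1/4}$, their Theorem 3 gives detection for $|\lambda|\gtrsim n^{1/4}\sqrt{\log L}$. Their Theorem 4 recovers $k$ at the cost of a further factor $C(k_0)\asymp n$, that is, for $|\lambda|\gtrsim n^{5/4}\sqrt{\log L}$. The closest later result known to us is due to Poinas and Bardenet \cite[Proposition 4]{PB}, again for the window $g$. They show that the disc of radius $\sqrt{k/\pi}$ contains exactly $k$ zeros once $|\lambda|$ exceeds a multiple of $k^{1/4}$ times the noise level on its boundary.

The emptiness test makes no use of analyticity, so it can be run with any window. If $k$ were known, the window $h_k$ would give a peak of height one. For unknown $k$, one window has to correlate well with some time-frequency shift of each of $h_1,\dots,h_n$. In this work we find out how well that can be done. In Section \ref{sec:spec} we show that
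\[
\sum_{k\ge0}\|V_\phi h_k\|_\infty^6\le C\|\phi\|_2^6
\qquad\text{and}\qquad
\sup_{\|\phi\|_2=1}\fM_\phi(n)\asymp n^{-1/6}.
\]

Section \ref{sec:signal} draws the statistical consequences. Suppose that $L\ge\sqrt{n/\pi}$, and that $L$ and the time-frequency spread of the window are at most polynomial in $n$. A window of width of order $n^{-1/6}$ makes the emptiness test succeed for $|\lambda|\ge Cn^{1/6}\sqrt{\log n}$. In complex noise, no window and no level do asymptotically better than guessing when $|\lambda|\le cn^{1/6}\sqrt{\log n}$. In real noise, which is the model of \cite{GLS}, we prove the same for windows supported in an interval of length $n^{2/5}$, and for all windows of polynomial spread when $|\lambda|=o(n^{1/6}/\log n)$.

For estimation we consider \emph{stable} rules, which return $k$ whenever the modulus of the STFT is known up to a uniform error $\eps$. This is the type of guarantee that the proofs in \cite{GLS} provide. For every window, a stable rule needs $|\lambda|\gtrsim\eps(n/\log n)^{1/4}$, and for the window $g$ it needs $|\lambda|\gtrsim\eps n^{3/4}$. Section \ref{sec:algo} gives an explicit window for which one level set suffices when $|\lambda|\gtrsim\eps n^{1/4}\sqrt{\log n}$ and $L\ge3\sqrt n$.

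Our lower bounds apply to these two classes of procedures. They are not bounds for arbitrary uses of the data: the $n$ matched filters $\langle y,h_k\rangle$ succeed at strength of order $\sqrt{\log n}$. Nor do they apply to counting exact zeros as in \cite{PB}, which is not a stable operation.

The proofs, in Section \ref{sec:proofs}, draw on several known ideas. Linearising a supremum and estimating a Gram matrix is the classical route to the Schr\"odinger maximal inequality \cite{KR}. The function $h_k$ lives near a circle of radius $\sqrt{k/\pi}$ in the time-frequency plane, and the large Gram entries come from tangent circles, as in Wolff's circular maximal theorem \cite{Wolff}. These entries are Laguerre functions. Uniform bounds of a similar nature appear in \cite{Kra,KKT}, and we derive the ones we need by Sonin's method. We also use a bilinear refinement in the spirit of \cite{MVV}, the counting argument of \cite{Erdos,KST}, and the principle that the maximum of a stationary process has no preferred interior location \cite{SS}. The estimation window combines the fine interference fringes of distant Gaussians \cite{Zurek} with the dyadic scales of phase estimation \cite{Kitaev}. To our knowledge, the maximal inequalities and the resulting thresholds are new.

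\section{STFT and white noise}

We write $\|\cdot\|$ for the $L^2$ norm. The letters $c,C$ denote positive constants. They may depend on the exponent $A$ and the profile $\chi$ introduced below, and on nothing else.

\subsection{The short-time Fourier transform}

For $z=(u,v)$, identified with $u+iv$, put $T_uf(t)=f(t-u)$ and $\Pi_zf(t)=e^{2\pi ivt}f(t-u)$. Then $V_\phi f(z)=\langle f,\Pi_z\phi\rangle$. Up to unimodular factors, $\Pi_z^*=\Pi_{-z}$ and $\Pi_z\Pi_w=\Pi_{z+w}$. In particular $|V_\phi f(z)|=|\langle\phi,\Pi_{-z}f\rangle|$.

Let $a=\sqrt\pi\,t+\frac1{2\sqrt\pi}\frac{\mathrm d}{\mathrm dt}$. The orthonormal Hermite functions are given by $h_0=g$ and $a^*h_{k-1}=\sqrt k\,h_k$. They satisfy $ah_k=\sqrt k\,h_{k-1}$ and \cite[Section 3.4]{Gro}
\begin{equation}\label{eq:gabor}
\overline{V_gh_k(z)}=e^{\pi iuv}\,U_k(\sqrt\pi z),\qquad U_k(w)=\frac{w^k}{\sqrt{k!}}\,e^{-|w|^2/2}.
\end{equation}
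For $\alpha\ge0$ define the real numbers
\[
d_{j,k}(\alpha)=\langle T_{\alpha/\sqrt\pi}h_k,h_j\rangle .
\]
Up to a unimodular factor, $\Pi_z$ is conjugate to $T_{|z|}$ by a fractional Fourier transform $h_k\mapsto e^{ik\vartheta}h_k$. Hence
\begin{equation}\label{eq:rot}
\langle\Pi_zh_k,h_j\rangle=e^{i\vartheta'}e^{i(j-k)\vartheta}\,d_{j,k}(\sqrt\pi|z|),
\end{equation}
where $\vartheta,\vartheta'\in\R$ depend only on $z$. Moyal's identity gives $\int_0^\infty d_{j,k}(\sqrt x)^2\,\mathrm dx=1$.

\subsection{Gaussian white noise}

White noise $\xi$ is the isonormal Gaussian process on a real Hilbert space $H$ with inner product $(f,f')=\re\langle f,f'\rangle$. For \emph{real noise}, $H=L^2(\R;\R)$. For \emph{complex noise}, $H=L^2(\R;\mathbb C)$, so that $\xi=\xi_1+i\xi_2$ with independent real noises $\xi_1,\xi_2$. Statements that do not name the noise hold for both.

Fix $A\ge1$. A window $\phi$, possibly complex-valued, is \emph{admissible} if
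\[
\|\phi\|=1\qquad\text{and}\qquad\|t\phi\|+\|\phi'\|\le n^A .
\]
The field $V_\phi\xi$ then has a continuous version. We write $\B_L=[-L,L]^2$. The following proposition collects standard facts, and is proved in Section \ref{pf:noise}.

\begin{proposition}\label{prop:noise}
There is $K=K(A)$ with the following property. Let $n$ be large, $\phi$ admissible and $1\le L\le n^A$. There are at most $n^K$ points $(z_\nu,\vartheta_\nu)\in\B_L\times[0,2\pi]$ and an event $\Omega$ with $\P[\Omega]\ge1-2/n$ for which the statements below hold. Here $\ell_\nu\in H$ is $e^{i\vartheta_\nu}\Pi_{z_\nu}\phi$ for complex noise, and its real part for real noise.
\begin{enumerate}
\item[(i)] On $\Omega$, we have $|(\xi,\ell_\nu)|\le K\|\ell_\nu\|\sqrt{\log n}$ for all $\nu$, and
\[
\max_{\B_L}|V_\phi(\xi+f)|\le\max_\nu\,(\xi+f,\ell_\nu)+1/n\qquad\text{for all }f\in H\text{ with }\|f\|\le n .
\]
In particular $\max_{\B_L}|V_\phi\xi|\le2K\sqrt{\log n}$ on $\Omega$.
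\item[(ii)] For all $\theta,\eps>0$,
\[
\P\Big[\Omega\cap\Big\{\max_{\B_L}|V_\phi\xi|<\theta,\ \max_\nu\,(\xi,\ell_\nu)\ge\theta-\eps\Big\}\Big]\le C\sqrt{\eps\log n}.
\]
\end{enumerate}
\end{proposition}

\section{The spectrograms of Hermite functions for a general window}\label{sec:spec}

\subsection{Overlaps of shifted modes}

Two circles of radii $\sqrt j>\sqrt k$ are tangent when the distance between their centres is $\sqrt j\pm\sqrt k$. The next proposition, proved in Section \ref{pf:lag}, bounds the overlap of two modes at all distances, and gives a better bound away from tangency.

\begin{proposition}\label{prop:lag}
Let $1\le k<j$, $m=j-k$, $\alpha_\pm=\sqrt j\pm\sqrt k$ and $\alpha\ge0$.
\begin{enumerate}
\item[(i)] $|d_{j,k}(\alpha)|\le Cm^{-1/3}(j/k)^{1/12}$.
\item[(ii)] If $j\le2k$ and $|\alpha-\alpha_\pm|\ge1$ for both signs, then $|d_{j,k}(\alpha)|\le Cm^{-1/4}k^{-1/8}$.
\item[(iii)] If $j\le 2k$, then $|Q_{j,k}(\alpha)|+|\widetilde Q_{j,k}(\alpha)|\le C/m$, where
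\[
Q_{j,k}=d_{j,k}^2-d_{j-1,k}^2-d_{j,k-1}^2+d_{j-1,k-1}^2,\qquad
\widetilde Q_{j,k}=d_{j,k}d_{j-1,k-1}-d_{j-1,k}d_{j,k-1}.
\]
\end{enumerate}
\end{proposition}

\subsection{Two maximal inequalities}

The first inequality below limits the height of the spectrograms of the modes. The second limits the difference between the spectrograms of consecutive modes. Both are proved in Section \ref{pf:max}.

\begin{theorem}\label{thm:max}
For every $\phi\in L^2(\R)$ and every $n\ge2$,
\begin{align}
\sum_{k\ge0}\|V_\phi h_k\|_\infty^6&\le C\|\phi\|^6,\label{eq:six}\\
\sum_{n/2<k\le n}\big\|\,|V_\phi h_k|-|V_\phi h_{k-1}|\,\big\|_\infty^4&\le C\|\phi\|^4\log n.\label{eq:four}
\end{align}
\end{theorem}

Thus $\fM_\phi(n)\le Cn^{-1/6}$ whenever $\|\phi\|=1$. A single narrow bump attains this order, as we show in Section \ref{pf:bump}.

\begin{theorem}\label{thm:bump}
Let $\chi\ge0$ be a Schwartz function with $\|\chi\|=1$, for instance $g$ or a compactly supported bump. There is $\sigma_0>0$ such that the window $\phi_n(t)=\sigma^{-1/2}\chi(t/\sigma)$, with $\sigma=\sigma_0n^{-1/6}$, satisfies
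\[
\max_{0\le u\le\sqrt{k/\pi}}|V_{\phi_n}h_k(u,0)|\ge cn^{-1/6}\qquad(1\le k\le n).
\]
Hence $\sup_{\|\phi\|=1}\fM_\phi(n)\asymp n^{-1/6}$, and \eqref{eq:six} fails if $6$ is replaced by a smaller exponent.
\end{theorem}

\begin{remark}
By \eqref{eq:six}, for any $M$ windows of unit norm there is $k\le n$ for which all $M$ transforms of $h_k$ are bounded by $C(M/n)^{1/6}$. To give every mode a peak of constant height therefore takes a number of windows proportional to $n$.
\end{remark}

\subsection{High level sets of a typical mode}

To find the correct power of $\log n$ in the detection threshold, we need two more facts. A window that is spread out in time falls well short of the height $n^{-1/6}$ on most modes. Also, for any window, most modes come close to that height in only a few places. From now on
\[
D=n^{2/5},\qquad\gamma=10^{-4},
\]
and a \emph{block} is an interval $[rD,(r+1)D)$ with $r\in\mathbb Z$. The proof of the following is in Section \ref{pf:struct}.

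\begin{proposition}\label{prop:struct}
Let $n$ be large and $\|\phi\|\le1$.
\begin{enumerate}
\item[(i)] If the restriction of $\phi$ to each block has norm at most $\delta$, then
\[
\frac1n\sum_{n/2<k\le n}\|V_\phi h_k\|_\infty^2\le C\big(\delta^{4/3}n^{-1/3}+D^{-1}\sqrt{\log n}\big).
\]
\item[(ii)] For all but at most $n/10$ integers $k\in(n/2,n]$, the set
\[
E_k=\{z\in\R^2:|V_\phi h_k(z)|\ge n^{-1/6-\gamma}\}
\]
can be covered by at most $n^{1/100}$ discs of radius $D$.
\end{enumerate}
\end{proposition}

\section{Signal analysis with an arbitrary window}\label{sec:signal}

\subsection{The generative and observational models}

As in \cite{GLS}, we have $y=\xi$ under $\P^0$ and $y=\lambda h_k+\xi$ under $\P_k$, where $\lambda\in\R$ and $1\le k\le n$. The analyst chooses a window $\phi$ of unit norm in advance, and observes level sets
\[
\Lambda_\phi(\theta)=\{z\in\B_L:|V_\phi y(z)|\ge\theta\}.
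\]
The window and the level may depend on $n$, $L$ and $\lambda$.

\subsection{Signal detection}

The \emph{emptiness test} of \cite{GLS} reports a signal when $\Lambda_\phi(\theta)\ne\emptyset$. Its risk is
\[
\mathcal R(\phi,\theta,\lambda)=\P^0[\Lambda_\phi(\theta)\neq\emptyset]+\max_{1\le k\le n}\P_k[\Lambda_\phi(\theta)=\emptyset].
\]
A test that ignores the data has risk $1$. The next theorem is proved in Section \ref{pf:det}.

\begin{theorem}\label{thm:det}
Fix $A\ge1$, let $\sqrt{n/\pi}\le L\le n^A$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $|\lambda|\ge Cn^{1/6}\sqrt{\log n}$, the window of Theorem \ref{thm:bump} satisfies $\mathcal R(\phi_n,3K\sqrt{\log n},\lambda)\le4/n$ for large $n$.
\item[(b)] For every admissible $\phi$, every $\theta>0$ and every $|\lambda|\le n$,
\[
\mathcal R(\phi,\theta,\lambda)\ge1-C\sqrt{|\lambda|\,\fM_\phi(n)\log n}-o(1).
\]
In particular, the risk is at least $1-o(1)$ if $|\lambda|=o(n^{1/6}/\log n)$.
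\item[(c)] There is $c_0=c_0(A)>0$ such that, if $|\lambda|\le c_0n^{1/6}\sqrt{\log n}$, then $\mathcal R(\phi,\theta,\lambda)\ge1-o(1)$ for every $\theta>0$ in each of the following cases:
\begin{itemize}
\item the noise is complex and $\phi$ is admissible;
\item the noise is real, and $\phi$ is admissible and supported in an interval of length $n^{2/5}$.
\end{itemize}
\end{enumerate}
The terms $o(1)$ are uniform in $\phi$, $\theta$ and $L$.
\end{theorem}

Part (b) with $\phi=g$ shows that the exponent $1/4$ in \cite[Theorem 3]{GLS} is correct for the window used there. If $\chi$ has compact support, then for large $n$ the window $\phi_n$ belongs to both classes in (c). In both classes the threshold therefore has exact order $n^{1/6}\sqrt{\log n}$.

\subsection{Signal estimation}

\begin{definition}
A \emph{rule} assigns an integer $\hat k(F)$ to each continuous function $F:\B_L\to\R$. It is \emph{$\eps$-stable at strength $\lambda$} for the window $\phi$ if $\hat k(F)=k$ whenever $1\le k\le n$ and
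\[
\max_{\B_L}\big|F-|\lambda V_\phi h_k|\big|\le\eps .
\]
\end{definition}

A rule may use all level sets of $F$. The error $\eps$ covers the white noise, through $\max_{\B_L}|V_\phi\xi|$, together with any bounded error made in recording the modulus. The proof of \cite[Theorem 4]{GLS} uses only a uniform bound on the noise, and shows that the estimator of that paper is $\eps$-stable for $|\lambda|\ge C\eps n^{5/4}$. The following theorem is proved in Section \ref{pf:est}.

\begin{theorem}\label{thm:est}
Let $n$ be large and $\eps>0$.
\begin{enumerate}
\item[(a)] For any $L$ and any window of unit norm, no rule is $\eps$-stable at a strength $|\lambda|\le c\eps(n/\log n)^{1/4}$. For the window $g$, no rule is $\eps$-stable at a strength $|\lambda|\le c\eps n^{3/4}$.
\item[(b)] Let $L\ge3\sqrt n$. For the window $\phi_n^\star$ of Section \ref{sec:algo}, Algorithm 1 is $\eps$-stable at every strength $|\lambda|\ge C\eps n^{1/4}\sqrt{\log n}$.
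\item[(c)] If $3\sqrt n\le L\le n^A$ and $|\lambda|\ge Cn^{1/4}\log n$, then Algorithm 1 applied to $F=|V_{\phi_n^\star}y|$ satisfies $\min_{1\le k\le n}\P_k[\hat k=k]\ge1-2/n$.
\end{enumerate}
\end{theorem}

\section{Algorithm for identifying the mode from one level set}\label{sec:algo}

We build a finite set $\mathcal T\subset[0,\infty)$ from left to right, starting with the point $0$. For each $b=1,2,4,\dots$ with $b\le\sqrt n$, we leave a gap of length $n^{1/3}$ and then place a \emph{pair} of points at distance $2b$. For large $n$ we have $|\mathcal T|\le C\log n$ and $\mathcal T\subset[0,5\sqrt n]$. The window is
\[
\phi_n^\star=\frac{\psi}{\|\psi\|},\qquad\psi=\sum_{s\in\mathcal T}T_{s/\sqrt\pi}\,g .
\]
It is positive, and it is admissible for large $n$. Define the templates
\[
G_k=|V_\psi h_k|\Big/\max_{\B_L}|V_\psi h_k|\qquad(1\le k\le n).
\]
When the circle of $h_k$ passes through both members of a pair, the two contributions interfere. A change of $k$ by about $\sqrt k/b$ moves the resulting fringes by a fixed fraction of their period. This leads to the following separation property, proved in Section \ref{pf:sep}.

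\begin{proposition}\label{prop:sep}
There is an absolute constant $\delta_0>0$ such that, for large $n$, $L\ge3\sqrt n$ and $1\le j<k\le n$, there is a point of $\B_L$ at which one of $G_j,G_k$ is at least $0.2+\delta_0$ and the other is at most $0.2-\delta_0$.
\end{proposition}

\noindent{\bf Algorithm 1.}
\begin{itemize}
\item[]{\bf Step 1.} Given $F$, form the level set $\Lambda=\{z\in\B_L:F(z)\ge0.2\max_{\B_L}F\}$.
\item[]{\bf Step 2.} Return an index $1\le k\le n$ such that, within $\B_L$,
\begin{equation}\label{eq:fit}
\{G_k\ge0.2+\delta_0\}\subset\Lambda\subset\{G_k>0.2-\delta_0\}.
\end{equation}
Return $0$ if there is no such index.
\end{itemize}
By Proposition \ref{prop:sep}, at most one index satisfies \eqref{eq:fit}. The algorithm needs neither $\lambda$ nor $\eps$. Its relative level $0.2$ is the one chosen empirically in \cite[Algorithm 1]{GLS}.

\section{Proofs of main results}\label{sec:proofs}

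\subsection{Proof of Proposition \ref{prop:noise}}\label{pf:noise}

\begin{proof}
The map $(z,\vartheta)\mapsto e^{i\vartheta}\Pi_z\phi$ is $Cn^A$-Lipschitz from $\B_L\times[0,2\pi]$ to $L^2$. Take a grid of mesh $n^{-A-3}$. By Dudley's entropy bound \cite[Section 1.3]{AT}, the largest oscillation of $\re(e^{-i\vartheta}V_\phi\xi(z))$ over a grid cell has expectation at most $Cn^{-3}\sqrt{\log n}$. It is thus at most $1/(2n)$ with probability at least $1-1/n$. The corresponding oscillation for $f$ is at most $Cn^{-2}$. A union bound for the Gaussian variables $(\xi,\ell_\nu)$ completes (i).

For (ii) we use Nazarov's inequality \cite[Theorem 1]{CCK}. If $Y$ is a centred Gaussian vector in $\R^p$ whose coordinates have variance at least $\sigma^2$, then $\max_\nu Y_\nu$ lies in a given interval of length $\eps$ with probability at most $(\eps/\sigma)(\sqrt{2\log p}+2)$.

Put $\theta_0=\sqrt{\eps\log n}$. We may assume $\theta_0\le1$, and then $\theta_0\ge2\eps$. The real or the imaginary part of $V_\phi\xi(0)$ has variance at least $1/2$, so $\P[|V_\phi\xi(0)|<\theta_0]\le2\theta_0$. This settles the case $\theta\le\theta_0$. If $\theta>\theta_0$, then on $\Omega$ the inequality $(\xi,\ell_\nu)\ge\theta-\eps$ forces $\|\ell_\nu\|\ge\theta_0/(2K\sqrt{\log n})$. On the event in (ii), the maximum over these indices lies in $[\theta-\eps,\theta)$. By Nazarov's inequality this has probability at most $C\eps\log n/\theta_0=C\theta_0$.
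\end{proof}

\subsection{Proof of Proposition \ref{prop:lag}}\label{pf:lag}

\begin{proof}
By continuity we may assume $\alpha>0$. Put
\[
x=\alpha^2,\quad x_\pm=\alpha_\pm^2,\quad p=x_+-x,\quad q=x-x_-,\quad\Delta=p+q=4\sqrt{jk}.
\]
Then $x_-x_+=m^2$ and $x_+\le4j$, so
\begin{equation}\label{eq:xD}
x_-\Delta\ge m^2\sqrt{k/j}\ge1/\sqrt2 .
\end{equation}
Let $S=\frac12(d_{j,k}+d_{j-1,k-1})$ and $R=\frac12(d_{j,k}-d_{j-1,k-1})$, viewed as functions of $x$. Both tend to $0$ at $0$ and at $\infty$, and $\int_0^\infty(S^2+R^2)\,\mathrm dx=1$.

\textbf{Step 1: a first order system.} The operator $T=T_{\alpha/\sqrt\pi}$ satisfies $aT=T(a+\alpha)$, $a^*T=T(a^*+\alpha)$ and $\partial_\alpha T=(a^*-a)T$. Taking matrix elements gives
\begin{gather*}
\alpha\,d_{j-1,k}=\alpha_-S+\alpha_+R,\qquad\alpha\,d_{j,k-1}=\alpha_-S-\alpha_+R,\\
\partial_\alpha d_{j,k}=\sqrt j\,d_{j-1,k}-\sqrt k\,d_{j,k-1}-\alpha\,d_{j,k},\\
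\partial_\alpha d_{j-1,k-1}=\sqrt k\,d_{j-1,k}-\sqrt j\,d_{j,k-1}+\alpha\,d_{j-1,k-1}.
\end{gather*}
With primes denoting $\mathrm d/\mathrm dx$, it follows that
\begin{gather}
2xS'=pR,\qquad2xR'=-qS,\qquad2x(SR)'=pR^2-qS^2,\label{eq:sys}\\
xQ_{j,k}=2(qS^2-pR^2),\qquad x\widetilde Q_{j,k}=qS^2+pR^2.\notag
\end{gather}
For (iii) it therefore suffices to prove
\begin{equation}\label{eq:energy}
|q|S^2+|p|R^2\le Cx/m .
\end{equation}

\textbf{Step 2: the oscillatory range.} On $(x_-,x_+)$ put
\[
\omega=\sqrt{pq},\qquad\eta=x\Delta/\omega^3,\qquad I=(qS^2+pR^2)/\omega .
\]
We have $|SR|\le I/2$. By \eqref{eq:sys}, $I'=-\eta(SR)'$, and hence $(I+\eta SR)'=\eta'SR$.

At the midpoint $x=j+k$ we have $\eta=(j+k)/(2jk)\le3/4$. For $|x-j-k|\le\Delta/20$ we have $x\le1.1(j+k)$ and $\omega^2\ge0.99\Delta^2/4$, so $\eta<1$. On this middle interval $I\le2(S^2+R^2)$, so $I\le20/\Delta$ at one of its points.

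Let $[x_1,x_2]$ be the component of $\{\eta\le1\}$ that contains the midpoint. On it, $I+\eta SR$ lies between $I/2$ and $3I/2$, and its logarithmic derivative is at most $|\eta'|$ in modulus. The critical points of $\eta$ solve the quadratic equation $2pq=3x(p-q)$, so $\int_{x_1}^{x_2}|\eta'|\le3$. Thus $I\le C/\Delta$, which gives
\begin{equation}\label{eq:bulk}
qS^2+pR^2\le C\omega/\Delta,\qquad S^2+R^2\le C/\omega\qquad\text{on }[x_1,x_2].
\end{equation}
Moreover,
\begin{equation}\label{eq:om}
\frac{\omega^2}{x^2}=m^2\Big(\frac1x-\frac1{x_+}\Big)\Big(\frac1{x_-}-\frac1x\Big)\le\frac{\Delta^2}{4m^2},
\end{equation}
so \eqref{eq:energy} holds on $[x_1,x_2]$.

\textbf{Step 3: the turning points.} Let $\omega_i=\omega(x_i)$, so that $\omega_i^3=x_i\Delta$. By \eqref{eq:sys},
\[
H_1=R^2+\frac qpS^2\ \text{ increases on }(0,x_+),\qquad H_2=S^2+\frac pqR^2\ \text{ decreases on }(x_-,\infty).
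\]
Since $p(x_1)\ge\Delta/2$, we have $x_1-x_-\le2\omega_1^2/\Delta=2x_1/\omega_1=2x_1^{2/3}\Delta^{-1/3}$. Together with \eqref{eq:xD}, this gives $x_1\le C(x_-+1/\Delta)\le Cx_-$. On $[x_-,x_1]$ we obtain
\[
R^2\le H_1\le H_1(x_1)\le\frac{C\omega_1}{\Delta^2},\qquad
|S|\le|S(x_1)|+\frac{\Delta(x_1-x_-)}{2x_-}\max_{[x_-,x_1]}|R|\le\frac C{\sqrt{\omega_1}} .
\]
Similarly $x_+-x_2\le2x_2/\omega_2$, and on $[x_2,x_+]$ we get $S^2\le H_2\le C\omega_2/\Delta^2$ and $|R|\le C/\sqrt{\omega_2}$.

On these two intervals $qS^2+pR^2$ equals $pH_1$ and $qH_2$ respectively. By \eqref{eq:om} it is at most $C\omega_i/\Delta\le Cx_i/m\le Cx/m$, so \eqref{eq:energy} holds there too. Also $\omega\le\omega_i\le\Delta$ on these intervals, while $\omega^3\ge x_-\Delta$ on $[x_1,x_2]$. Therefore
\begin{equation}\label{eq:allowed}
S^2+R^2\le C\min\{\omega^{-1},(x_-\Delta)^{-1/3}\}\ \text{ on }[x_-,x_+],\qquad|SR|(x_\pm)\le C/\Delta .
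\end{equation}

\textbf{Step 4: outside the turning points.} By \eqref{eq:sys}, $SR$ increases from $0$ on $(0,x_-)$ and decreases to $0$ on $(x_+,\infty)$. So $SR>0$ on both intervals. By \eqref{eq:sys} again, $S^2$ and $R^2$ increase on the first and decrease on the second. Since $d_{j,k}=S+R$, part (i) follows from \eqref{eq:allowed} and \eqref{eq:xD}.

Now let $j\le2k$, so that $\Delta\asymp k$, $x_+\le2\Delta$ and $m\le\Delta$. If $\alpha_-+1\le\alpha\le\alpha_+-1$, then $\min(p,q)\ge\alpha_-$ and $\omega^2\ge\alpha_-\Delta/2\ge cm\sqrt k$. In this range (ii) follows from \eqref{eq:allowed}. If $\alpha\le\alpha_--1$, then $x_--x\ge\alpha_-$, and monotonicity gives
\[
\frac C\Delta\ge(SR)(x_-)\ge(S^2+R^2)(x)\int_x^{x_-}\frac{x_--s}{2x_-}\,\mathrm ds\ge\frac14(S^2+R^2)(x).
\]
If $\alpha\ge\alpha_++1$, then $x-x_+\ge\alpha$, and integration over $[x_+,x]$ gives the same bound. As $1/\Delta\le C(m\sqrt k)^{-1/2}$, part (ii) is proved.

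It remains to prove \eqref{eq:energy} outside $[x_-,x_+]$. For $x>x_+$ we have $H_2\ge0$, because $H_2$ decreases to $0$. The left side of \eqref{eq:energy} is then at most $2qS^2\le2xS^2(x_+)\le Cx/\Delta\le Cx/m$.

For $x<x_-$ we have $H_1\ge0$, so the left side is at most $2pR^2\le4\Delta R^2$. If $x\ge x_-/2$, this is at most $C\omega_1/\Delta\le Cx/m$. To treat smaller $x$, note that on $(0,x_-)$
\[
(\log SR)'\ge\frac{\sqrt{p|q|}}x\ge\frac mx\Big(1-\frac x{x_-}\Big)\ge\frac1x-\frac1{x_-}.
\]
Hence $(SR)(x)\le e\,(x/x_-)(SR)(x_-)\le Cx/m^2$. For $x\le x_-/2$, integrating $(SR)'$ over $[x,2x]$ gives $\Delta R^2(x)\le C(SR)(2x)\le Cx/m^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:max}}\label{pf:max}

\begin{proof}
Choose arbitrary points $z_k$ and put $f_k=\Pi_{z_k}h_k$. The term $k=0$ of \eqref{eq:six} is at most $\|\phi\|^6$. By duality it is therefore enough to show that
\[
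\Big\|\sum_{k\ge1}c_kf_k\Big\|^2\le C\|c\|_{\ell^{6/5}}^2
\]
for finitely supported sequences $c$, with $C$ independent of the points. We expand the square and use \eqref{eq:rot} and Proposition \ref{prop:lag}(i).

The diagonal contributes $\|c\|_{\ell^2}^2$. The pairs $k<j\le2k$ contribute at most $C\sum_{j\ne k}|c_jc_k||j-k|^{-1/3}$. This is at most $C\|c\|^2_{\ell^{6/5}}$ by the discrete Hardy--Littlewood--Sobolev inequality. For $j>2k$ we have $|\langle f_j,f_k\rangle|\le Cj^{-1/4}k^{-1/12}$. Let $b_r$ be the $\ell^{6/5}$ norm of $c$ on $[2^r,2^{r+1})$. By H\"older's inequality these pairs contribute at most
\[
C\sum_{r\le s}2^{-s/4-r/12}\,2^{(r+s)/6}b_rb_s=C\sum_{r\le s}2^{-(s-r)/12}b_rb_s\le C\sum_rb_r^2\le C\|c\|_{\ell^{6/5}}^2 .
\]
This proves \eqref{eq:six}.

For \eqref{eq:four}, write $P_f=\langle\cdot,f\rangle f$ and $X_k=\Pi_{z_k}(P_{h_k}-P_{h_{k-1}})\Pi_{z_k}^*$ for $n/2<k\le n$. In the Hilbert--Schmidt inner product, $\langle X_k,X_k\rangle=2$, and $\langle X_j,X_k\rangle=Q_{j,k}(\sqrt\pi|z_j-z_k|)$ for $j>k$. By Proposition \ref{prop:lag}(iii) and Schur's test, this Gram matrix has norm at most $C\log n$. Testing against $P_\phi$ gives
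\[
\sum_{n/2<k\le n}\big(|\langle\phi,\Pi_{z_k}h_k\rangle|^2-|\langle\phi,\Pi_{z_k}h_{k-1}\rangle|^2\big)^2\le C\|\phi\|^4\log n .
\]
Since $|s-s'|^2\le|s^2-s'^2|$ for $s,s'\ge0$, and the points are arbitrary, \eqref{eq:four} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bump}}\label{pf:bump}

\begin{proof}
Write $h_k(t)=(2\pi)^{1/4}\tilde h_k(\sqrt{2\pi}\,t)$, where $\tilde h_k$ is the Hermite function in the usual normalisation. We use two classical facts. First, $\|\tilde h_k\|_\infty\le Ck^{-1/12}$ \cite[Section 1.5]{Tha}. Second, by the Plancherel--Rotach formula \cite[Theorem 8.22.9]{Sze},
\[
k^{1/12}\tilde h_k(\sqrt{2k+1}+sk^{-1/6})\to2^{1/4}\mathrm{Ai}(\sqrt2s)
\]
uniformly for bounded $s$.

Since $\mathrm{Ai}(0)>0$, there are $c_1>0$ and points $t_k\in[0,\sqrt{k/\pi}]$ such that $|h_k|\ge c_1k^{-1/12}$, with constant sign, on $|t-t_k|\le c_1k^{-1/6}$. Indeed, we may take $t_k=\sqrt{k/\pi}$ for large $k$, and any point with $h_k(t_k)\ne0$ for the finitely many others. For $k\le n$,
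\[
|V_{\phi_n}h_k(t_k,0)|=\sqrt\sigma\,\Big|\int h_k(t_k+\sigma s)\chi(s)\,\mathrm ds\Big|
\ge\sqrt\sigma\,k^{-1/12}\Big(c_1\int_{|s|\le c_1/\sigma_0}\chi-C\int_{|s|>c_1/\sigma_0}\chi\Big).
\]
The bracket is a positive constant if $\sigma_0$ is small, and $\sqrt\sigma\,k^{-1/12}\ge\sqrt{\sigma_0}\,n^{-1/6}$. The remaining claims follow from \eqref{eq:six} and from $\sum_k\|V_{\phi_n}h_k\|_\infty^p\ge c^pn^{1-p/6}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:struct}}\label{pf:struct}

\begin{proof}[Proof of (i)]
Let $w_k=h_k\otimes h_{k-1}-h_{k-1}\otimes h_k\in L^2(\R^2)$. By \eqref{eq:rot},
\[
|\langle(\Pi_z\otimes\Pi_z)w_k,w_j\rangle|=2|\widetilde Q_{j,k}(\sqrt\pi|z|)|\qquad(j>k).
\]
As in the proof of \eqref{eq:four}, it follows that for all $\Psi\in L^2(\R^2)$
\[
\sum_{n/2<k\le n+1}\sup_z|\langle\Psi,(\Pi_z\otimes\Pi_z)w_k\rangle|^2\le C\|\Psi\|^2\log n .
\]
Multiplication by $t-t'$ commutes with $\Pi_z\otimes\Pi_z$. Since $2\sqrt\pi\,t=a+a^*$, we have
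\[
2\sqrt\pi\,(t-t')\,h_k\otimes h_k=\sqrt{k+1}\,w_{k+1}-\sqrt k\,w_k .
\]
If $\Phi$ is supported in $\{|t-t'|\ge D\}$, the choice $\Psi=\Phi/(t-t')$ thus gives
\begin{equation}\label{eq:bil}
\frac1n\sum_{n/2<k\le n}\sup_z|\langle\Phi,\Pi_zh_k\otimes\Pi_zh_k\rangle|^2\le\frac{C\log n}{D^2}\|\Phi\|^2 .
\end{equation}

Let $\phi_r$ be the restriction of $\phi$ to the $r$th block. For given $k$ and $z$, put $c_r=\langle\phi_r,\Pi_zh_k\rangle$ and
\[
B_0=\max_r|c_r|^2,\qquad B_1=\Big|\sum_{|r-s|\ge2}c_rc_s\Big|,\qquad B_2=\Big(\sum_{|r-s|\ge2}|c_rc_s|^2\Big)^{1/2}.
\]
The sum $\Sigma=\sum_r|c_r|^2$ satisfies $\Sigma^2\le3B_0\Sigma+B_2^2$, so $\Sigma\le3B_0+B_2$. Hence
\[
|\langle\phi,\Pi_zh_k\rangle|^2=\Big|\sum_{r,s}c_rc_s\Big|\le3\Sigma+B_1\le9B_0+B_1+3B_2 .
\]
By \eqref{eq:six}, $\sum_k\sup_zB_0^3\le C\sum_r\|\phi_r\|^6\le C\delta^4$. We apply \eqref{eq:bil} to $\sum_{|r-s|\ge2}\phi_r\otimes\phi_s$, and also to each of its terms. This gives $n^{-1}\sum_k\sup_zB_i^2\le CD^{-2}\log n$ for $i=1,2$. H\"older's inequality completes the proof.
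\end{proof}

\begin{proof}[Proof of (ii)]
Let $N=\lfloor n^{1/100}\rfloor$, and suppose that the claim fails. For more than $n/10$ indices $k$, the set $E_k$ then contains a set $Z_k$ of $N$ points at mutual distances at least $D$. Add up the vectors $\Pi_{-z}h_k$, $z\in Z_k$, with unimodular coefficients that make their inner products with $\phi$ positive. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gram}
cN^2n^{5/3-2\gamma}\le\sum_{j,k}\ \sum_{z\in Z_j,\,w\in Z_k}|d_{j,k}(\sqrt\pi|z-w|)| .
\end{equation}

The terms with $j=k$ contribute at most $N^2n$. By Proposition \ref{prop:lag}(i), those with $0<|j-k|\le n^{11/12}$ contribute at most $CN^2n^{5/3-1/18}$. Among the other terms, call $(z,w)$ \emph{tangent} if $|z-w|$ is within $1$ of one of the two numbers $\rho=|\sqrt j\pm\sqrt k|/\sqrt\pi$. By Proposition \ref{prop:lag}(ii), the non-tangent terms contribute at most $CN^2n^{2-17/48}=CN^2n^{5/3-1/48}$.

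To count tangent pairs, fix $j$, $k$ and one of the two values of $\rho$. Given two points of $Z_j$, choose coordinates in which they are $(\pm d,0)$, with $2d\ge D$. If $w=(w_1,w_2)$ is tangent to both, then
\[
(w_1\pm d)^2+w_2^2=\rho^2+O(\sqrt n).
\]
Subtracting gives $w_1=O(n^{1/10})$. Adding then determines $w_2^2$ up to $O(\sqrt n)$, and so $|w_2|$ up to $O(n^{1/4})$. Thus $w$ lies in one of two sets of diameter less than $D$, and at most two points of $Z_k$ qualify.

Let $e_w$ be the number of points of $Z_j$ tangent to $w\in Z_k$. We have shown that $\sum_w\binom{e_w}2\le2\binom N2$, whence $\sum_we_w\le CN^{3/2}$. By Proposition \ref{prop:lag}(i), the tangent terms contribute at most $CN^{3/2}n^{5/3}$ in total.

The right side of \eqref{eq:gram} is therefore at most $CN^2n^{5/3-1/200}$. As $2\gamma<1/200$, this is a contradiction for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}\label{pf:det}

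\begin{proof}[Proof of (a) and (b)]
The window $\phi_n$ is admissible for large $n$. On $\Omega$ its noise field is at most $2K\sqrt{\log n}$ in modulus. By Theorem \ref{thm:bump}, $|\lambda V_{\phi_n}h_k|\ge5K\sqrt{\log n}$ at some point of $\B_L$ if $C$ is large. This proves (a).

For the lower bounds, define the event
\[
\mathcal E_k=\Big\{\max_{\B_L}|V_\phi\xi|<\theta\le\max_{\B_L}|V_\phi(\xi+\lambda h_k)|\Big\}.
\]
For each $k$ we have $\mathcal R(\phi,\theta,\lambda)\ge1-\P[\mathcal E_k]$. On $\mathcal E_k\cap\Omega$, some index $\nu$ satisfies
\begin{equation}\label{eq:trigger}
(\xi,\ell_\nu)\ge\theta-|\lambda V_\phi h_k(z_\nu)|-1/n .
\end{equation}
Choose $k$ attaining the minimum in \eqref{eq:M}, and apply Proposition \ref{prop:noise}(ii) with $\eps=|\lambda|\fM_\phi(n)+1/n$. This gives the inequality in (b). Its stated consequence follows from \eqref{eq:six}.
\end{proof}

\begin{proof}[Proof of (c)]
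We find $k$ with $\P[\mathcal E_k]=o(1)$. The idea is that, if the signal can trigger the test, then a small shift of the noise produces a dominant peak near a prescribed time. Stationarity makes such a peak unlikely. Steps 1 to 4 treat complex noise.

\textbf{Step 1: choice of the mode.} Let $\mu(N)$ be the largest norm of the restriction of $\phi$ to a union of $N$ blocks. Consider the integers $N=5^r\lceil n^{1/200}\rceil$, $r\ge0$, that do not exceed $n^{1/100}$. If one of them satisfies
\begin{equation}\label{eq:doubling}
\mu(5N)^2\le\tfrac54\,\mu(N)^2,
\end{equation}
fix it. Otherwise fix $N=\lceil n^{1/200}\rceil$. In that case iteration gives $\mu(N)^2\le Cn^{-\log_5(5/4)/200}$, so $\mu(N)\le n^{-2\gamma}$.

Let $U$ be a union of $N$ blocks attaining $b=\mu(N)$. Outside $U$, each block carries norm at most $N^{-1/2}\le n^{-1/400}$. Apply \eqref{eq:six} to $\phi1_U$ and Proposition \ref{prop:struct}(i) to $\phi1_{\R\setminus U}$. By Markov's inequality, each of the bounds
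\[
\|V_{\phi1_U}h_k\|_\infty\le Cbn^{-1/6},\qquad\|V_{\phi1_{\R\setminus U}}h_k\|_\infty\le Cn^{-1/6-1/600}
\]
fails for at most $n/10$ integers $k\in(n/2,n]$. We can therefore fix $k$ such that the covering in Proposition \ref{prop:struct}(ii) exists and
\[
\|V_\phi h_k\|_\infty\le C_1n^{-1/6}\max\{b,n^{-2\gamma}\},
\]
with $C_1$ an absolute constant.

\textbf{Step 2: reduction to short time intervals.} Apply Proposition \ref{prop:noise}(ii) with $\eps=|\lambda|n^{-1/6-\gamma}+1/n$. It shows that the part of $\mathcal E_k\cap\Omega$ on which \eqref{eq:trigger} holds for some $z_\nu\notin E_k$ has probability $o(1)$. If $b\le n^{-2\gamma}$, then $E_k$ is empty for large $n$ and we are done. So assume $b>n^{-2\gamma}$, in which case \eqref{eq:doubling} holds.

Put $\tau=10C_1c_0\sqrt{\log n}$, so that $\|\lambda V_\phi h_k\|_\infty+1/n\le\tau b/5$. Write $z_\nu=(u_\nu,v_\nu)$. The time coordinates of $E_k\cap\B_L$ are covered by at most $n^{1/100}$ closed intervals $\Gamma\subset[-L,L]$ of length at most $2D$. It suffices to show, for each of them, that the event
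\[
\mathcal F=\Big\{\max_{\B_L}|V_\phi\xi|<\theta,\ \ \max_{\nu:\,u_\nu\in\Gamma}(\xi,\ell_\nu)\ge\theta-\tau b/5\Big\}
\]
has probability $o(n^{-1/100})$. From now on $\nu$ runs over the indices with $u_\nu\in\Gamma$, with repeated vectors $\ell_\nu$ removed. Let $\mathcal F_\nu$ be the part of $\mathcal F$ on which $\nu$ is the unique maximiser. These events partition $\mathcal F$ up to a null set.

\textbf{Step 3: shifting the noise.} Put $J=U+\Gamma$ and $J'=J-U$, where sums and differences of sets are taken pointwise. Define
\[
e_\nu=(\tau/b)\,1_J\,\ell_\nu .
\]
Every translate of $J$ is covered by $4N$ blocks, and $J-u_\nu\supset U$. By \eqref{eq:doubling}, $b\le\|1_J\ell_\nu\|\le\frac{\sqrt5}2b$. Hence
\[
(e_\nu,\ell_\nu)\ge\tau b,\qquad\|e_\nu\|\le\tfrac{\sqrt5}2\,\tau .
\]
If $u\notin J'$, then $J-u$ is disjoint from $U$, so $\|\phi1_{J-u}\|^2\le\mu(5N)^2-b^2\le b^2/4$. For such $u$ and all $v$, it follows that $|V_\phi e_\nu(u,v)|\le0.6\,\tau b$.

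Let $Y(u)=\max_{|v|\le L}|V_\phi\xi(u,v)|$. The preceding bounds show that each event $\{\xi-e_\nu\in\mathcal F_\nu\}$ is contained in
\[
\mathcal G=\Big\{\max_\Gamma Y\ge\theta+0.8\,\tau b,\ \ Y<\theta+0.6\,\tau b\ \text{ on }[-L,L]\setminus J'\Big\}.
\]
These events are also pairwise disjoint. Indeed, if those for $\nu\ne\nu'$ both occurred, we would have
\[
(\xi-e_\nu,\ell_\nu-\ell_{\nu'})>0>(\xi-e_{\nu'},\ell_\nu-\ell_{\nu'}).
\]
This contradicts $(e_\nu-e_{\nu'},\ell_\nu-\ell_{\nu'})=(\tau/b)\|1_J(\ell_\nu-\ell_{\nu'})\|^2\ge0$.

By the Cameron--Martin formula,
\[
\P[\mathcal G]\ge\sum_\nu\P[\xi-e_\nu\in\mathcal F_\nu]=\sum_\nu\E\big[1_{\mathcal F_\nu}\,e^{-(\xi,e_\nu)-\|e_\nu\|^2/2}\big].
\]
Outside an event of probability $1/n$, we have $|(\xi,e_\nu)|\le C\tau\sqrt{\log n}$ for all $\nu$. If $c_0$ is small enough in terms of $A$, all the exponentials are then at least $n^{-1/100}$. Consequently
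\begin{equation}\label{eq:FG}
\P[\mathcal F]\le n^{1/100}\,\P[\mathcal G]+C/n .
\end{equation}

\textbf{Step 4: stationarity.} The process $(Y(u))_{u\in\R}$ is stationary. Let $\mathcal G_s$ be the event $\mathcal G$ for $Y(\cdot+s)$, so that $\P[\mathcal G_s]=\P[\mathcal G]$. Suppose that $\Gamma+[0,L/2]\subset[-L,L]$. If this fails, the same argument applies with negative shifts.

Let $0\le s<s'\le L/2$ with $s'-s\notin J'-\Gamma$. Then $\Gamma+s'-s\subset[-L,L]\setminus J'$, so $\mathcal G_s$ and $\mathcal G_{s'}$ are disjoint. The set $J'-\Gamma$ is a union of $N^2$ intervals of length at most $6D$. Choosing shifts greedily, we obtain at least $L/(24N^2D)$ pairwise disjoint events $\mathcal G_s$. Hence
\[
\P[\mathcal G]\le24N^2D/L\le Cn^{1/50-1/10}.
\]
By \eqref{eq:FG}, $\P[\mathcal F]\le Cn^{-7/100}$, as required.

\textbf{Step 5: real noise.} Let $\phi$ be supported in an interval of length $D$. Take $U$ to be two blocks that cover the support, so that $N=2$ and $b=1$. Choose $k$ by \eqref{eq:six} and Proposition \ref{prop:struct}(ii). Steps 2 and 4 are unchanged. The only new point in Step 3 is that $\|\ell_\nu\|$ may be small.

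The variables $V_\phi\xi(u,0)$, $u\in D\mathbb Z\cap[-L,L]$, are independent, and there are at least $n^{1/10}$ of them. Each has a real or imaginary part of variance at least $1/2$. Their largest modulus thus exceeds $0.3\sqrt{\log n}$ with probability $1-o(1)$. So $\P[\mathcal E_k]=o(1)$ if $\theta\le0.3\sqrt{\log n}$, and we may assume the opposite.

For small $c_0$ we then have $\theta-\tau/5\ge0.1\sqrt{\log n}$. Hence $\mathcal F_\nu\cap\Omega$ is empty unless $\|\ell_\nu\|\ge\kappa=1/(10K)$. For the indices with $\|\ell_\nu\|\ge\kappa$, use $e_\nu=\tau\kappa^{-2}\ell_\nu$. Then $(e_\nu,\ell_\nu)\ge\tau$, $\|e_\nu\|\le\tau\kappa^{-2}$, and $V_\phi e_\nu(u,v)=0$ for $u\notin J'$. The argument of Step 3 now gives \eqref{eq:FG}, with a smaller $c_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sep}}\label{pf:sep}

\begin{proof}
Put $M_k=U_k(\sqrt k)\asymp k^{-1/4}$ and $f_k(r)=U_k(r)/M_k$ for $r\ge0$. We have $(\log f_k)'=k/r-r$ and $(\log f_k)''=-1-k/r^2$. Therefore
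\begin{equation}\label{eq:profile}
f_k(r)\le e^{-(r-\sqrt k)^2/2}\quad(r\ge0),\qquad f_k(r)\ge e^{-(r-\sqrt k)^2}\quad(r\ge\sqrt k).
\end{equation}
In this proof we use the coordinates $x+iy=\sqrt\pi z$. By \eqref{eq:gabor},
\begin{equation}\label{eq:comb}
|V_\psi h_k(z)|=\Big|\sum_{s\in\mathcal T}e^{i(x+s)y}\,U_k(x+s+iy)\Big| .
\end{equation}
All the points chosen below have $|x|,|y|\le5\sqrt n$, so they lie in $\B_L$.

\textbf{Step 1: few terms matter.} Call $s\in\mathcal T$ \emph{active} for $k$ at $z$ if $\big||x+s+iy|-\sqrt k\big|\le\log n$. By \eqref{eq:profile}, the inactive terms contribute $o(M_k)$ in total, uniformly in $k$ and $z$. If $s$ and $s'$ are both active, then $|(x+s)^2-(x+s')^2|\le5\sqrt n\log n$, so
\begin{equation}\label{eq:active}
\big||x+s|-|x+s'|\big|<n^{1/3}.
\end{equation}
Two active points on the same side of $-x$ must therefore form a pair, and at most four points are active. If $y=0$ and $x\ge\max\{0,\sqrt k-3\}$, then no point $s\ne0$ is active for any index $j\le k$. Taking $x=\sqrt k$ for the lower bound, we conclude that
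\begin{equation}\label{eq:height}
\max_{\B_L}|V_\psi h_k|=a_kM_k,\qquad0.99\le a_k\le4.01 .
\end{equation}
Now fix $j<k$ and put $m=k-j$.

\textbf{Step 2: the case $m<\sqrt k/100$.} Here $\sqrt k>100$. Let $b$ be the power of two in $(0.45\sqrt k/m,\,0.9\sqrt k/m]$, so that $45<b\le\sqrt n$. Choose $x$ so that the pair at distance $2b$ has $x+s=\pm b$. Let $y$ range over $[y_0,y_0+\pi/b]$, where $y_0=\sqrt{k-b^2}$. Put $r=\sqrt{b^2+y^2}$ and $\beta=\arcsin(b/r)$. Then $0\le r-\sqrt k\le0.07$.

The pair is active for both $j$ and $k$. By \eqref{eq:active}, no other point is active for either. So \eqref{eq:comb} gives
\[
G_l(z)=\frac{2f_l(r)}{a_l}\,|\cos(by-l\beta)|+o(1)\qquad(l=j,k).
\]
Since $\beta$ decreases in $y$, the phase $by-j\beta$ increases at rate at least $b$. We can thus choose $y$ with $\cos(by-j\beta)=0$. At this point $G_j=o(1)$ and $|\cos(by-k\beta)|=|\sin m\beta|$. Moreover,
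\[
0.449\le mb/r\le m\beta\le m\arcsin(0.9/m)\le\arcsin0.9 .
\]
Hence $\sin m\beta\ge0.43$, and $f_k(r)\ge0.99$ by \eqref{eq:profile}. It follows that
\[
G_k\ge2\cdot0.99\cdot0.43/4.01-o(1)\ge0.21 .
\]

\textbf{Step 3: the case $m\ge\sqrt k/100$.} We take $y=0$ and $x=r>0$, with $|r-\sqrt k|\le3$. By Step 1,
\[
G_l=f_l(r)/a_l+o(1)\qquad(l=j,k).
\]
Let $r_-<\sqrt k<r_+$ be the solutions of $f_k(r)=0.2a_k$, and note that $0.2a_k\in[0.19,0.81]$. With $\rho=r/\sqrt k$ we have $f_k(r)=(\rho e^{(1-\rho^2)/2})^k\le\rho\sqrt e$. So $r_-\ge0.1\sqrt k$, and $1\le-(\log f_k)''\le101$ on $[r_-,\infty)$. This gives
\[
0.06\le|r_\pm-\sqrt k|\le2 .
\]

The function $\Theta=\log(f_k/a_k)-\log(f_j/a_j)$ equals $m\log r$ plus a constant. Thus $\Theta(r_+)-\Theta(r_-)\ge cm/\sqrt k$, and $|\Theta(r_*)|\ge cm/(2\sqrt k)$ for some $r_*\in\{r_-,r_+\}$. Also $|\Theta'|\le Cm/\sqrt k$ within distance $0.03$ of $r_*$. Hence there are absolute constants $c_2\in(0,0.03)$ and $c_3>0$ such that, on $|r-r_*|\le c_2$, the function $\Theta$ has a constant sign $\varsigma$ and $|\Theta|\ge c_3$.

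On this interval $|(\log f_k)'|\ge|r-\sqrt k|\ge0.03$. With $c_4=\min\{0.03c_2,c_3/2\}$, we can therefore choose $r$ in it such that
\[
\log(f_k(r)/a_k)=\log0.2+\varsigma c_4 .
\]
Then $\varsigma\,\big(\log(f_j(r)/a_j)-\log0.2\big)\le c_4-c_3\le-c_4$. So $G_j$ and $G_k$ lie on opposite sides of $0.2$, each at a distance bounded below by an absolute constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}\label{pf:est}

\begin{proof}
(a) Suppose that $|\lambda V_\phi h_k|$ and $|\lambda V_\phi h_{k-1}|$ differ by at most $2\eps$ everywhere, for some $2\le k\le n$. Their average is within $\eps$ of both, so no rule is $\eps$-stable. By \eqref{eq:four}, some $k\in(n/2,n]$ satisfies
\[
\big\|\,|V_\phi h_k|-|V_\phi h_{k-1}|\,\big\|_\infty\le C(\log n/n)^{1/4}.
\]
This proves the first claim. For the window $g$ take $k=n$. With $r=\sqrt\pi|z|$, \eqref{eq:gabor} and \eqref{eq:profile} give
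\[
\big||V_gh_n(z)|-|V_gh_{n-1}(z)|\big|=M_{n-1}f_{n-1}(r)\,\frac{|r-\sqrt n|}{\sqrt n}\le Cn^{-3/4}.
\]

(b) We have $\|\psi\|^2=\sum_{s,s'\in\mathcal T}e^{-(s-s')^2/2}\le C\log n$. By \eqref{eq:height}, the height $h=\max_{\B_L}|\lambda V_{\phi_n^\star}h_k|$ is at least $c|\lambda|n^{-1/4}/\sqrt{\log n}$. The assumption on $\lambda$ thus gives $\eps\le\delta_0h/2$.

If $F$ is within $\eps$ of $|\lambda V_{\phi_n^\star}h_k|$, then $|F/h-G_k|\le\delta_0/2$ on $\B_L$, and $|0.2\max_{\B_L}F/h-0.2|\le\delta_0/10$. Hence \eqref{eq:fit} holds for the true index $k$. By Proposition \ref{prop:sep} it holds for no other index.

(c) Apply (b) with $\eps=2K\sqrt{\log n}$ on the event $\Omega$ of Proposition \ref{prop:noise}.
\end{proof}

\section{Conclusion and future work}

Choosing the window lowers the exponent for the emptiness test of \cite{GLS} from $1/4$ to $1/6$, and no admissible window lowers it further. For stable identification of the mode, the exponent falls from $5/4$ to the optimal value $1/4$, which the Gabor window cannot reach.

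Two logarithmic gaps remain. The bounds in Theorem \ref{thm:est}(a) and (b) differ by a factor $(\log n)^{3/4}$, and we do not know whether the logarithm in \eqref{eq:four} is needed. For real noise and admissible windows of unrestricted duration, we have located the detection threshold only between $n^{1/6}/\log n$ and $n^{1/6}\sqrt{\log n}$. It would also be of interest to find the best windows for linear combinations of modes and for families of nonlinear chirps.

\end{document}
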